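# Proximal Smoothness and the Uniqueness of Closest Points

Claude

*Autonomous unpublished manuscript*

A closed subset $X$ of a real Hilbert space is *proximally smooth* if its distance function is $C^1$ on a tube around $X$. In finite dimensions this amounts to uniqueness of closest points on the tube; in infinite dimensions it does not. We show that the equivalence holds for every closed set, with the same tube and without assuming that closest points exist, once uniqueness is required to persist locally under small rank one changes of the inner product. Gâteaux differentiability of the distance can be used in the same way. For each closed set there is also a dense $G_\delta$ set of equivalent inner products for which uniqueness alone characterizes proximal smoothness. Finally, we consider the families of norms $(\|x\|^2-\langle v,x\rangle^2)^{1/2}$, $v\in V$, where $0\in V$ and $\sup_{v\in V}\|v\|<1$. Uniqueness in all norms of such a family forces every closed set to be proximally smooth if and only if $V$ is norming on a closed subspace of finite codimension.

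**Keywords:** Hilbert space, proximal smoothness, positive reach, Chebyshev set, variational principle, lower–$C^2$ function.

**2020 Mathematics Subject Classification:** 49J52, 41A65, 46C05.

## 1. Introduction

Regularity of a closed set $X\subseteq R^n$ can be detected by counting closest points. By the Bunt–Motzkin theorem, $X$ is convex when closest points are always unique, and Federer [7] defined sets of positive reach by requiring uniqueness near $X$. In a Hilbert space $H$, Clarke, Stern and Wolenski [6] started instead from continuous differentiability of the distance function $d_X$ on a tube
$$U(r):=\{u\in H:0<d_X(u)<r\},$$
and called this *proximal smoothness of radius $r$*. Their main theorem gives five equivalent conditions. The two simplest finite dimensional criteria survive in [6] only with side conditions. Gâteaux differentiability of $d_X$ must be accompanied by existence of closest points, and uniqueness of closest points by weak closedness of $X$. The latter hypothesis excludes even the unit sphere of an infinite dimensional space.

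The purpose of this article is to obtain both criteria for arbitrary closed sets. We use the equivalent Hilbert norms
$$\|x\|_v:=\big(\|x\|^2-\langle v,x\rangle^2\big)^{1/2},\qquad \|v\|<1. \tag{1.1}$$
Our main result implies that $X$ is proximally smooth of radius $r$ if and only if, near each point of $U(r)$ and for all sufficiently small $v$, there is *at most one* closest point in the norm $\|\cdot\|_v$. Existence and continuity of the projection become conclusions. We determine exactly which sets of vectors $v$ (containing $0$, and with norms bounded away from $1$) suffice for such a test. We also prove that for a given $X$ and a generic equivalent inner product, no perturbation is needed.

Earlier substitutes for weak closedness assume that closest points exist and add a continuity or compactness property. For convexity, see Klee [8], Asplund [2] and Vlasov [15]. For proximal smoothness, see Poliquin, Rockafellar and Thibault [10] and Thibault [14], and for uniformly convex spaces [3], [4]. Rmoutil and Zajíček [12] record the question whether a single valued projection on a tube is by itself enough. The recent preprint [16] constructs, in every infinite dimensional Hilbert space, a nonconvex set onto which the projection is everywhere single valued. So weak closedness cannot simply be deleted from [6, Theorem 4.11]. Our proofs do not depend on [16].

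The closest positive result known to us is Borodin's theorem [5] that 2–Chebyshev sets in Hilbert space are convex. These sets are defined through existence and uniqueness of minimizers of $\|x-u_1\|+\|x-u_2\|$, and are thus tested against prolate spheroids of all sizes and eccentricities. The balls of the norms (1.1) are prolate spheroids too. Here, however, one arbitrarily small eccentricity suffices, existence is not assumed, and a bound on the size of the spheroids yields the best possible radius of proximal smoothness.

Section 2 recalls the facts we use. Section 3 proves a variational principle which produces two exact minimizers without any compactness assumption. Section 4 contains the characterizations of proximal smoothness, together with an example showing their limits. Section 5 gives a counterpart for lower–$C^2$ functions.

An informal picture may help. A ball whose interior misses $X$ can come arbitrarily near to $X$ along a noncompact sequence and never touch it. The distance then fails to be Fréchet differentiable at the center, but a count of contact points reveals nothing. Choose two late terms of the sequence and narrow the ball between them, so that it becomes slightly prolate. The near contacts now fall into two separated groups. We shall see that a suitable adjustment of the spheroid turns both groups into true contacts at once.

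## 2. Preliminaries in proximal analysis

Throughout, $H\ne\{0\}$ is a real Hilbert space and $X\subseteq H$ is nonempty and closed. The possibly empty set of closest points to $u$ in $X$ is $\mathrm{proj}_X(u)$. A *minimizing sequence* for $u$ is a sequence $x_i\in X$ with $\|x_i-u\|\to d_X(u)$. We write $X(r):=\{d_X\le r\}$ and $Y(r):=\{d_X\ge r\}$, and $\partial_P$ denotes the proximal subdifferential.

A vector $\zeta$ belongs to the proximal normal cone $N^P_X(x)$ if, for some $C$, one has $\langle\zeta,y-x\rangle\le C\|y-x\|^2$ for all $y\in X$. It is *realized by an $r$–ball* if
$$\langle \zeta,y-x\rangle\le\frac{\|\zeta\|}{2r}\|y-x\|^2\quad\forall y\in X. \tag{2.1}$$

**Theorem 2.1** ([6, Theorem 4.1 and Corollary 4.6]). *For $r>0$, the following are equivalent:*

(a) *$d_X$ is $C^1$ on $U(r)$.*

(b) *Closest points exist and $d_X$ is Gâteaux differentiable on $U(r)$.*

(c) *Closest points exist on $U(r)$, and $d_X+d_{Y(r')}=r'$ on $U(r')$ for $0<r'<r$.*

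(d) *Closest points exist on $U(r)$, and all proximal normals satisfy* (2.1).

(e) *$N^P_{X(r')}(u)\neq\{0\}$ whenever $d_X(u)=r'\in(0,r)$.*

(f) *$\partial_Pd_X(u)\ne\emptyset$ for all $u\in U(r)$.*

*These conditions hold for every $r>0$ if and only if $X$ is convex.*

**Theorem 2.2** ([10, Theorem 4.1]; see also [14, Theorem 15.28]). *Each of the following is also equivalent to* (a):

(1) *All proximal normals to $X$ satisfy* (2.1).

(2) *$\mathrm{proj}_X$ is single valued and continuous on $U(r)$.*

We record two standard consequences.

**Lemma 2.3.** *If every minimizing sequence for every $u\in U(r)$ converges, then $X$ is proximally smooth of radius $r$.*

**Proof.** The limits are closest points, and interlacing two sequences shows that the closest point is unique. If $u_i\to u$, the closest points to the $u_i$ form a minimizing sequence for $u$. Hence part 2 of Theorem 2.2 holds. □

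**Lemma 2.4.** *Let $|\cdot|$ be a Hilbert norm with $m\|x\|\le|x|\le M\|x\|$, where $m>0$. If $X$ is proximally smooth of radius $r$, then it is proximally smooth of radius $m^2r/M$ for $|\cdot|$.*

**Proof.** Write $|x|^2=\langle Ax,x\rangle$ with $A$ self-adjoint. If $\xi$ is a proximal normal at $x$ for $|\cdot|$, then $A\xi\in N_X^P(x)$ and $\|A\xi\|\le M|\xi|$. By (2.1),
$$\langle A\xi,y-x\rangle\le \frac{M|\xi|}{2m^2r}|y-x|^2\quad\forall y\in X.$$
Now apply Theorem 2.2 in $(H,|\cdot|)$. □

The inner product, distance and projection associated with (1.1) are denoted $\langle\cdot,\cdot\rangle_v$, $d_X^v$ and $\mathrm{proj}^v_X$. A $\|\cdot\|_v$–ball of radius $\rho$ is a *prolate spheroid* with axis $v$, eccentricity $\|v\|$ and major semiaxis $\rho/\sqrt{1-\|v\|^2}$.

In any Hilbert norm, Gâteaux differentiability of $d_X$ at $u\notin X$ implies that $u$ has at most one closest point. Indeed, if $x$ is one, then $\|\cdot-x\|-d_X$ has a minimum at $u$, so that $x=u-d_X(u)d_X'(u)$.

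Call $V\subseteq H$ *admissible* if $0\in V$ and $e(V):=\sup_{v\in V}\|v\|<1$, and put
$$\kappa:=\sqrt{1-e(V)^2},\qquad |x|_V:=\sup_{v\in V}|\langle v,x\rangle| .$$
We say that $V$ is *essentially norming* if there are $\gamma>0$ and a finite dimensional subspace $F$ such that
$$|x|_V\ge\gamma\|x\|\quad\forall x\in F^\perp .$$
We say that $X$ is *$V$–closed* if it contains $x$ whenever $x_i\in X$, $x_i\to x$ weakly and $|x_i-x|_V\to0$.

A weakly closed set is $V$–closed for every $V$. If $V$ is essentially norming, then **every closed set is $V$–closed**. To see this, let $P$ be the orthogonal projection onto $F$. Then
$$\gamma\|x-Px\|\le|x|_V+\|Px\|, \tag{2.2}$$
so weak convergence and $|\cdot|_V$–convergence together imply norm convergence.

A function $g:H\to(-\infty,\infty]$ will be called *coercive* if $g\ge C_1\|\cdot\|^2-C_2$ for some $C_1>0$ and $C_2$. We shall use Asplund's theorem [1] that a continuous convex function on $H$ is Fréchet differentiable on a dense set.

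## 3. General results on pairs of minimizers

Obtaining a minimizer from differentiability of a conjugate function is a classical device, found in [2] and in Stegall's variational principle [13]. Theorems that produce two minimizers under compactness hypotheses are surveyed by Ricceri [11]. The point of the next lemma is that no compactness is needed: the near minimizers in each of two half-spaces confine those in the other.

**Lemma 3.1.** *Let $g$ be lower semicontinuous and coercive, let $s:H\to R$ be continuous and affine, and let $\tau>0$. Suppose that both sets $A_\pm:=\{x:\pm s(x)\ge\tau\}$ meet $\mathrm{dom}(g)$. Then for a dense set of $p\in H$ there is $\mu\in R$ such that*
$$h:=g-\langle p,\cdot\rangle-\mu s$$
*attains its infimum over $A_+\cup A_-$ both in $A_+$ and in $A_-$.*

**Proof.** Define
$$\varphi_\pm(p,\mu):=\sup_{x\in A_\pm}\{\langle p,x\rangle+\mu s(x)-g(x)\},\qquad \varphi:=\max\{\varphi_+,\varphi_-\}.$$
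These functions are convex and bounded on bounded sets, hence continuous. As functions of $\mu$, $\varphi_+-\tau\mu$ is nondecreasing and $\varphi_-+\tau\mu$ is nonincreasing. So there is a unique $\mu(p)$ at which $\varphi_+=\varphi_-$, and it minimizes $\varphi(p,\cdot)$. The function
$$\psi(p):=\min_\mu\varphi(p,\mu)$$
is finite, convex and at most $\varphi(p,0)$. It is therefore continuous.

Let $p$ be a point of Fréchet differentiability of $\psi$, and put $m:=\psi'(p)$ and $\mu:=\mu(p)$. The infimum of $h$ on each of $A_+$ and $A_-$ is $-\psi(p)$. For $0<\delta\le1$, the sets
$$S_\pm(\delta):=\{x\in A_\pm:h(x)\le-\psi(p)+\delta\}$$
are nonempty, closed and bounded. Let $M$ bound $|s|$ on $S_+(1)\cup S_-(1)$, and put $\theta_0:=\tau/(2M)$.

Take any $a\in S_+(\delta)$ and $b\in S_-(\delta)$. There is $\theta\in[\theta_0,1-\theta_0]$ for which $z:=\theta a+(1-\theta)b$ satisfies $s(z)=0$. Averaging the contributions of $a$ and $b$ to the supremum gives, for all $q\in H$ and $\nu\in R$,
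$$\varphi(p+q,\nu)\ge\langle q,z\rangle-\theta h(a)-(1-\theta)h(b)\ge\psi(p)+\langle q,z\rangle-\delta .$$
Minimize over $\nu$, and take $q$ of norm $\sqrt\delta$ in the direction of $z-m$. This yields
$$\|z-m\|\le\omega(\delta):=\sqrt\delta+\sup_{\|q\|=\sqrt\delta}\frac{\psi(p+q)-\psi(p)-\langle m,q\rangle}{\sqrt\delta},$$
and $\omega(\delta)\to0$ as $\delta\downarrow0$.

Now fix $b$ and let $a$ vary. Since $a=b+(z-b)/\theta$, all of $S_+(\delta)$ lies within $\omega(\delta)/\theta_0$ of the compact segment
$$\{b+(m-b)/\theta:\theta_0\le\theta\le1\}.$$
It follows that any sequence $a_n\in S_+(1/n)$ is totally bounded. A cluster point belongs to every $S_+(\delta)$, and so minimizes $h$ on $A_+$. The argument for $A_-$ is symmetric. □

**Theorem 3.2.** *Let $g$ be lower semicontinuous, and let $v\in H$ be such that $g-\langle v,\cdot\rangle^2$ is coercive. Suppose that $x_1,x_2\in\mathrm{dom}(g)$ satisfy*
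$$g(x_i)<\inf g+\tfrac14\langle v,x_2-x_1\rangle^2,\qquad i=1,2. \tag{3.1}$$
*Write $g_p:=g-\langle p,\cdot\rangle-\inf(g-\langle p,\cdot\rangle)$. Then there are arbitrarily small $p\in H$ for which one can find reals $\alpha<\beta$ such that*
$$g_p(x)\ge(\langle v,x\rangle-\alpha)(\langle v,x\rangle-\beta)\quad\forall x\in H, \tag{3.2}$$
*with equality at points $a_-$ and $a_+$ satisfying $\langle v,a_-\rangle\le\alpha$ and $\langle v,a_+\rangle\ge\beta$.*

**Proof.** Put $s(x):=\langle v,x-\frac12(x_1+x_2)\rangle$. We may assume that $s(x_2)=\tau>0$ and $s(x_1)=-\tau$. By coercivity, $\inf(g-\langle p,\cdot\rangle)$ is continuous in $p$. Hence there is $\delta\in(0,\tau^2)$ such that $g_p(x_i)\le\delta$ for $i=1,2$ and all small $p$. Choose $\tau_0>0$ with $\tau_0^2<\tau^2-\delta$.

Apply Lemma 3.1 to $g-\langle v,\cdot\rangle^2$, $s$ and $\tau_0$. We obtain an arbitrarily small $p$ and a monic quadratic polynomial $q$ such that
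$$g_p(x)\ge q(s(x))\quad\text{whenever }|s(x)|\ge\tau_0, \tag{3.3}$$
with equality at points $a_\pm$ satisfying $\pm s(a_\pm)\ge\tau_0$.

Taking $x=x_i$ gives $q(\pm\tau)\le\delta$. Since $q(t)-t^2$ is affine in $t$,
$$q(t)\le t^2+\delta-\tau^2<0\quad\text{for }|t|\le\tau_0 .$$
As $g_p\ge0$, the inequality in (3.3) therefore holds on all of $H$. Finally, $q(0)<0$ and $q(s(a_\pm))=g_p(a_\pm)\ge0$. So $q$ has one root in $[s(a_-),0)$ and one in $(0,s(a_+)]$. Translating the variable gives (3.2). □

For sets, the principle takes the following form.

**Theorem 3.3.** *Let $u\in H$ and $\|v\|<1$. Suppose that $x_1,x_2\in X$ satisfy*
$$\|x_i-u\|^2<d_X(u)^2+\tfrac14\langle v,x_2-x_1\rangle^2,\qquad i=1,2. \tag{3.4}$$
*Then for every $\eta>0$ there is $c\in H$ such that $\mathrm{proj}_X^v(c)$ contains two distinct points and*
$$\|c-u\|\le\frac{\|v\|^2}{1-\|v\|^2}\,d_X(u)+\eta,\qquad d^v_X(c)\le\frac{d_X(u)}{\sqrt{1-\|v\|^2}}+\eta. \tag{3.5}$$

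**Proof.** Note that $v\ne0$. Apply Theorem 3.2 to the function $g$ equal to $\|\cdot-u\|^2$ on $X$ and to $+\infty$ elsewhere. On $X$ we have $g_p=\|\cdot-u'\|^2-\rho^2$, where $u':=u+p/2$ and $\rho:=d_X(u')$.

Put $\varepsilon:=\|v\|^2$, $n:=v/\|v\|$ and $t(x):=\langle n,x-u'\rangle$. Let $D(x)$ be the distance from $x$ to the line through $u'$ with direction $n$. After renaming the roots, (3.2) reads
$$D(x)^2\ge Q(t(x))\quad\forall x\in X,\qquad Q(t):=\rho^2-t^2+\varepsilon(t-\alpha)(t-\beta). \tag{3.6}$$
Equality holds at $a_\pm\in X$, and $t(a_-)\le\alpha<\beta\le t(a_+)$.

The polynomial $Q$ is concave and is nonnegative at $t(a_\pm)$. It is therefore nonnegative at $\alpha$ and $\beta$, which means that $|\alpha|,|\beta|\le\rho$. Completing the square, we get $Q(t)=Q_*-(1-\varepsilon)(t-t_*)^2$, where
$$|t_*|=\frac{\varepsilon|\alpha+\beta|}{2(1-\varepsilon)}\le\frac{\varepsilon\rho}{1-\varepsilon},\qquad Q_*=\rho^2+\varepsilon\alpha\beta+\frac{\varepsilon^2(\alpha+\beta)^2}{4(1-\varepsilon)}\le\frac{\rho^2}{1-\varepsilon}.$$
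With $c:=u'+t_*n$, inequality (3.6) says that $\|x-c\|_v^2\ge Q_*$ on $X$, with equality at $a_\pm$. The estimates (3.5) follow when $p$ is small. □

**Corollary 3.4.** *Let $V$ be admissible and let $X$ be $V$–closed. Suppose that $u$ has at most one closest point in $X$, but has a minimizing sequence which does not converge. Then for every $t\in(0,1]$ the conclusion of Theorem* 3.3 *holds for some $v\in tV$.*

**Proof.** Let $x_i$ be the sequence, and suppose first that it is Cauchy for $|\cdot|_V$. If a subsequence converges weakly to $x$, then weak lower semicontinuity of $|\cdot|_V$ gives $|x_i-x|_V\to0$, so $x\in X$. Since $\|x-u\|\le d_X(u)$, the point $x$ is the unique closest point to $u$. Since also $\|x_i-u\|\to\|x-u\|$, the subsequence converges strongly. Every subsequence has a weakly convergent subsequence, so the whole sequence converges, contrary to assumption.

Hence there is $\gamma>0$ such that $|x_i-x_j|_V>\gamma$ for pairs $i,j$ that are both arbitrarily large. Choose such a pair whose squared distances to $u$ are less than $d_X(u)^2+t^2\gamma^2/4$. Then choose $v\in tV$ with $|\langle v,x_i-x_j\rangle|>t\gamma$. Condition (3.4) holds. □

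## 4. Proximally smooth sets

Our main result adds two conditions to Theorem 2.1. Neither assumes that a closest point exists.

**Theorem 4.1.** *Let $V$ be admissible. Assume that $V$ is essentially norming or, more generally, that $X$ is $V$–closed. For $r>0$, conditions* (a)–(f) *of Theorem* 2.1 *are equivalent to each of the following:*

(b′) *For every $u\in U(r)$ there are a neighborhood $O$ of $u$ and a sequence $t_k\downarrow0$ in $(0,1)$ such that $d_X^{v}$ is Gâteaux differentiable on $O$ for all $k$ and all $v\in t_kV$.*

(g′) *For every $u\in U(r)$ there are a neighborhood $O$ of $u$ and a sequence $t_k\downarrow0$ in $(0,1)$ such that $\mathrm{proj}_X^{v}(c)$ has at most one element for all $c\in O$, all $k$ and all $v\in t_kV$.*

**Remark 4.2.**

(1) If $V$ is a small ball about $0$, the theorem applies to every closed set. The same is true if $V$ consists of $0$ and a dense subset of an arbitrarily small cap of a sphere $\{\|v\|=e\}$, $0<e<1$. In a separable space, countably many norms therefore suffice.

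(2) The case $V=\{0\}$ contains the result of [6, Theorem 4.11] for weakly closed sets.

**Proof of the theorem.**

(a) ⟹ (b′): Choose $r'$ with $d_X(u)<r'<r$, and let $O:=U(r')$. For $v\in tV$, Lemma 2.4 shows that $X$ is proximally smooth of radius $(1-t^2)r$ for $\|\cdot\|_v$. For small $t$ this radius exceeds $r'$. Since $0<d_X^v\le d_X<r'$ on $O$, the function $d_X^v$ is $C^1$ there.

(b′) ⟹ (g′): This was observed in section 2.

(g′) ⟹ (a): Let $u\in U(r)$. Since $0\in V$, the point $u$ has at most one closest point. Suppose that some minimizing sequence for $u$ fails to converge. Choose $t=t_k$ and $\eta>0$ so small that $O$ contains the closed ball about $u$ of radius $t^2d_X(u)/(1-t^2)+\eta$. Corollary 3.4 provides $v\in tV$ and $c\in O$ such that $\mathrm{proj}_X^v(c)$ contains two points, a contradiction. Lemma 2.3 now gives (a). □

We next show that for most inner products the perturbations can be dispensed with. Let $\mathcal P$ be the set of inner products equivalent to the given one, with the topology of uniform convergence on bounded sets. Writing its members as $\langle A\cdot,\cdot\rangle$ identifies $\mathcal P$ with an open subset of the Banach space of bounded self-adjoint operators. It is therefore a Baire space.

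**Theorem 4.3.** *For every nonempty closed $X\subseteq H$ there is a dense $G_\delta$ set $\mathcal G\subseteq\mathcal P$ with the following property. For every inner product in $\mathcal G$ and every $r>0$, the following conditions, all computed in that inner product, are equivalent:*

(1) *$X$ is proximally smooth of radius $r$.*

(2) *$d_X$ is Gâteaux differentiable on $U(r)$.*

(3) *Each point of $U(r)$ has at most one closest point in $X$.*

**Proof.** The implications (1) ⟹ (2) ⟹ (3) always hold. If $X$ is convex, take $\mathcal G=\mathcal P$. So assume that $X$ is not convex.

For $A\in\mathcal P$, let $d^A$ be the corresponding distance to $X$. Let $r_s(A)$ be the supremum of the radii of proximal smoothness, or $0$ if there are none. Let
$$r_u(A):=\inf\{d^A(c):c\text{ has two closest points for }A\},$$
with $\inf\emptyset=\infty$. Then $r_s\le r_u$. The function $r_s$ is finite by Theorem 2.1 and continuous by Lemma 2.4. Conditions (1) and (3) say that $r\le r_s(A)$ and $r\le r_u(A)$, respectively. It thus suffices to show that each of the open sets
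$$\mathcal G_n:=\mathrm{int}\{A:r_u(A)<r_s(A)+2/n\}$$
is dense, for we may then take $\mathcal G:=\bigcap_n\mathcal G_n$.

Any member of $\mathcal P$ can serve as the reference inner product, so we need only approximate $I$. By Lemma 2.3, some $u$ with $d_X(u)<r_s(I)+1/n$ has a minimizing sequence which is not Cauchy. For any $t\in(0,1)$ we can choose two of its terms $x_1,x_2$ so that (3.4) holds with
$$v:=t\,\frac{x_2-x_1}{\|x_2-x_1\|}.$$
Keep the linear functional $\langle v,\cdot\rangle$ fixed. Since (3.4) is strict, it remains true when the norm and the distance are those of any $A$ near $I$. Write $v\otimes v$ for the operator $x\mapsto\langle v,x\rangle v$. Theorem 3.3, applied in the inner product $A$, gives
$$r_u(A-v\otimes v)\le\frac{d^A(u)}{\sqrt{1-\langle A^{-1}v,v\rangle}} .$$
If $t$ is small and $A$ is near enough to $I$, the right side is less than $r_s(I)+1/n$. By continuity of $r_s$, this in turn is less than $r_s(A-v\otimes v)+2/n$. Hence $I-v\otimes v\in\mathcal G_n$, and this operator tends to $I$ as $t\downarrow0$. □

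Since $r_u$ is finite on the dense open set $\mathcal G_1$, we obtain a form of the Bunt–Motzkin theorem valid in every Hilbert space.

**Corollary 4.4.** *If $X$ is closed and not convex, then the equivalent inner products for which every point has at most one closest point in $X$ form a nowhere dense subset of $\mathcal P$.*

We now fix $V$, with no passage to the limit, and ask when the corresponding test works. Say that $X$ is *$V$–unique of radius $r\in(0,\infty]$* if $\mathrm{proj}_X^v(c)$ has at most one element whenever $v\in V$ and $d_X^v(c)<r$. By Lemma 2.4, proximal smoothness of radius $r$ implies $V$–uniqueness of radius $\kappa^2r$.

**Theorem 4.5.** *For an admissible set $V$, the following are equivalent:*

(1) *$V$ is essentially norming.*

(2) *For each $r\in(0,\infty)$, every closed set which is $V$–unique of radius $r$ is proximally smooth of radius $\kappa r$.*

(3) *Every closed set which is $V$–unique of radius $\infty$ is convex.*

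*If these conditions fail, there is a closed set $X$ which is not proximally smooth of any radius, although $d_X^v$ is Gâteaux differentiable on $H\setminus X$ for every $v\in V$.*

**Proof.**

(1) ⟹ (2): Each $u\in U(\kappa r)$ has at most one closest point. If a minimizing sequence for $u$ failed to converge, Corollary 3.4 with $t=1$ would give $v\in V$ and a point $c$ with two $\|\cdot\|_v$–closest points. For small $\eta$ we would have $d_X^v(c)\le d_X(u)/\kappa+\eta<r$, which is impossible. Now apply Lemma 2.3.

(2) ⟹ (3): This follows from the last assertion of Theorem 2.1.

(3) ⟹ (1): Suppose that $V$ is not essentially norming. We construct the set described in the statement. It is $V$–unique of radius $\infty$ and nonconvex, so it violates (3). The idea of using the complement of a convex body goes back to Klee [9].

Fix $b$ with $e(V)^2<b<1$, and put $b_n:=2^{-n}b$. The orthogonal complement of any finite set contains unit vectors on which $|\cdot|_V$ is arbitrarily small. So there is an orthonormal sequence $w_n$ with
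$$\theta:=\frac{e(V)^2}{b}+\sum_n\frac{|w_n|_V^2}{b_n}<1 .$$
Write $x=x_0+\sum\xi_nw_n$, with $x_0$ orthogonal to all $w_n$, and define
$$B(x):=b\|x_0\|^2+\sum_nb_n\xi_n^2,\qquad\Omega:=\{x:\|x\|^2-B(x)<1\}.$$
The set $\Omega$ is open, convex and bounded.

Fix $v\in V$. The Cauchy–Schwarz inequality gives $\langle v,x\rangle^2\le\theta B(x)$. Hence the quadratic form $K(x):=B(x)-\langle v,x\rangle^2$ is positive for $x\ne0$, and so is strictly convex. Moreover, $K(w_n)\le b_n\to0$. We claim that for $c\in\Omega$,
$$d^v_{H\setminus\Omega}(c)^2=1+\|c\|_v^2-\Phi(c),\qquad\Phi(c):=\sup_{x\in\mathrm{cl}(\Omega)}\{2\langle c,x\rangle_v-K(x)\}. \tag{4.1}$$
On $\mathrm{bdry}(\Omega)$ one has $\|x\|_v^2=1+K(x)$, so (4.1) holds with the supremum taken over the boundary. Given $x\in\Omega$, choose a bounded sequence of reals $t_n$ with $x+t_nw_n\in\mathrm{bdry}(\Omega)$. These points tend weakly to $x$, and $K(x+t_nw_n)\to K(x)$ because $\sqrt K$ is a norm. Thus the two suprema agree, which proves the claim.

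With respect to the inner product $2\langle\cdot,\cdot\rangle_v$, the Lipschitz function $\Phi$ is the conjugate of the lower semicontinuous convex function equal to $K$ on $\mathrm{cl}(\Omega)$ and to $+\infty$ elsewhere. Its subdifferential at $c$ is therefore the set of maximizers in (4.1). This set is a singleton, by weak compactness and strict convexity. Consequently $\Phi$ is Gâteaux differentiable, and so is $d^v_{H\setminus\Omega}$ on $\Omega$.

Taking $v=0$ and $c=0$ in (4.1) gives $d_{H\setminus\Omega}(0)=1$. This distance is not attained, since $\|x\|^2\ge1+B(x)>1$ outside $\Omega$.

Finally, choose points $z_k$ such that the sets $\Omega_k:=z_k+\Omega/k$ are disjoint, and let $X:=H\setminus\bigcup_k\Omega_k$. Since $\mathrm{bdry}(\Omega_k)\subseteq X$, we have $d_X^v=d^v_{H\setminus\Omega_k}$ on $\Omega_k$. So each $d_X^v$, $v\in V$, is Gâteaux differentiable off $X$. But $d_X(z_k)=1/k$ and $z_k$ has no closest point, so $X$ is not proximally smooth of any radius. □

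**Remark 4.6.**

(1) The same set satisfies (b′) and (g′) for every $r$, because the estimate $\langle v,x\rangle^2\le\theta B(x)$ also holds on $tV$ for $0<t\le1$. So the equivalences of Theorem 4.1 hold for all closed sets *exactly* when $V$ is essentially norming.

(2) In infinite dimensions, no relatively compact $V$ is essentially norming. The case $V=\{0\}$ shows that the set $\mathcal G$ of Theorem 4.3 must then depend on $X$.

(3) The example lacks closest points. We do not decide whether condition (1) of Theorem 4.5 remains necessary when existence is assumed along with uniqueness.

When all axes are allowed, a single eccentricity gives the best possible radius.

**Theorem 4.7.** *Fix $e\in(0,1)$ and $r>0$. Suppose that every closed prolate spheroid of eccentricity $e$ and major semiaxis less than $r$ whose interior misses $X$ meets $X$ in at most one point. Then $X$ is proximally smooth of radius $r$. This radius cannot be increased.*

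**Proof.** Two points at distance $2r$ form a set which satisfies the hypothesis and is not proximally smooth of any larger radius. This proves the last assertion.

Suppose that $X$ is not proximally smooth of radius $r$. By Lemma 2.3 there are $u$, with $\rho:=d_X(u)\in(0,r)$, and $\gamma>0$ with the following property. For every $\delta>0$ one can find $x_1,x_2\in X$ with
$$\|x_i-u\|^2\le\rho^2+\delta,\qquad \tau:=\tfrac12\|x_2-x_1\|\ge\gamma .$$
Let $m$ be their midpoint, $n:=(x_2-x_1)/(2\tau)$ and $s(x):=\langle n,x-m\rangle$. Let $D(x)$ be the distance from $x$ to the line through $x_1$ and $x_2$. With $\lambda:=e^2/(1-e^2)$, put
$$G(x):=\|x-u\|^2-\rho^2+\lambda D(x)^2 .$$
The quadratic part of $G$ is $(1+\lambda)\|x\|_{en}^2$. Also, $G\ge0$ on $X$ and $G(x_i)\le\delta$.

Let $\delta\le\gamma^2/4$, and suppose that $x\in X$ and $|s(x)|\le\tau/2$. The point $y:=m+s(x)n$ satisfies
$$\|y-u\|^2\le\rho^2+\delta-\tfrac34\tau^2\le\rho^2-\tfrac12\gamma^2 .$$
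Therefore $D(x)=\|x-y\|\ge\rho-\|y-u\|\ge\gamma^2/(4\rho)$, and so
$$G(x)\ge k:=\lambda\gamma^4/(16\rho^2). \tag{4.2}$$

Apply Lemma 3.1, with threshold $\tau/2$, to the function equal to $G$ on $X$ and to $+\infty$ elsewhere. Take $p$ so small that $\|p\|\le\delta$ and $|\langle p,x\rangle|\le G(x)/2+\delta$ on $X$. We obtain an affine function $\ell:R\to R$ such that
$$G(x)-\langle p,x\rangle\ge\ell(s(x)) \tag{4.3}$$
for $x\in X$ with $|s(x)|\ge\tau/2$, with equality at points $a_\pm\in X$ satisfying $\pm s(a_\pm)\ge\tau/2$.

Testing (4.3) at $x_1$ and $x_2$ gives $\ell\le3\delta$ on $[-\tau,\tau]$. If $\delta<k/8$, then (4.2) shows that (4.3) holds on all of $X$. Hence
$$E:=\{x\in H:G(x)-\langle p,x\rangle\le\ell(s(x))\}$$
is a prolate spheroid of eccentricity $e$ which contains $a_+$ and $a_-$ and whose interior misses $X$.

Since $\ell(0)\le3\delta$ and $\ell(s(a_\pm))\ge-\delta$, the slope of $\ell$ is at most $8\delta/\gamma$ in absolute value. Thus each $x\in E$ satisfies
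$$\|x-u\|^2\le\rho^2+\delta\big(\|x\|+3+8\|x-m\|/\gamma\big),$$
where $\|m-u\|\le\rho$. For small $\delta$, it follows that $E$ lies in a ball about $u$ of radius less than $r$. This contradicts the hypothesis. □

## 5. Connection to lower–$C^2$ functions

Let $U\subseteq H$ be nonempty, open, convex and bounded, and let $f:U\to R$ be Lipschitz. We call $f$ *lower–$C^2$ on $U$* if $f+\sigma\|\cdot\|^2$ is convex on $U$ for some $\sigma>0$. This is equivalent to condition (b) of [6, Theorem 5.1]. Theorem 3.2 gives a uniqueness criterion for this property too, which we first state for general functions.

**Theorem 5.1.** *Let $f:H\to(-\infty,\infty]$ be proper, lower semicontinuous and bounded below. Let $V$ be admissible and essentially norming, and let $\sigma>0$. If*
$$f+\sigma\|\cdot-c\|_v^2\ \text{ has at most one minimizer for all }c\in H,\ v\in V, \tag{5.1}$$
*then $f+\sigma\|\cdot\|^2$ is convex. Conversely,* (5.1) *holds if $f+\sigma'\|\cdot\|^2$ is convex for some $\sigma'<\kappa^2\sigma$.*

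**Proof.** Under the hypothesis of the converse, the functions in (5.1) are strictly convex, so (5.1) holds.

Now assume (5.1), and put $G:=f/\sigma+\|\cdot\|^2$. Fix $y\in H$, and let $x_i$ be a minimizing sequence of $g:=G-\langle y,\cdot\rangle$. If it were not Cauchy for $|\cdot|_V$, two of its terms and some $v\in V$ would satisfy (3.1). By Theorem 3.2, the sum of $f/\sigma+\|\cdot\|_v^2$ and some continuous linear functional would then have two minimizers. That functional can be written as $-2\langle c,\cdot\rangle_v$, so this contradicts (5.1).

The sequence is thus bounded and Cauchy for $|\cdot|_V$. By (2.2), its weakly convergent subsequences converge strongly. Their limits minimize $g$, and they coincide by (5.1) with $v=0$. Hence all minimizing sequences of $g$ converge to a single minimizer $x$.

The rest is a standard argument in the spirit of [2]. By the convergence just proved and by coercivity, for each $\varepsilon>0$ there is $\delta>0$ such that
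$$G(w)-\langle y,w\rangle\ge\inf g+\delta(\|w-x\|-\varepsilon)\quad\forall w\in H .$$
The right side is convex and continuous, so the inequality also holds with $G$ replaced by its closed convex hull $\Gamma$. If $y\in\partial\Gamma(z)$, then $\Gamma(z)-\langle y,z\rangle=\inf g$, and therefore $z=x$ and $\Gamma(z)=G(z)$. Since $y$ was arbitrary, $\Gamma=G$ wherever $\partial\Gamma$ is nonempty.

Given $z\in\mathrm{dom}(\Gamma)$, let $z_n$ minimize $\Gamma+n\|\cdot-z\|^2$. Then $z_n\to z$, $\partial\Gamma(z_n)\ne\emptyset$ and $\Gamma(z_n)\le\Gamma(z)$. Lower semicontinuity gives $G(z)\le\liminf G(z_n)\le\Gamma(z)$. Hence $G=\Gamma$ is convex. □

Extend a Lipschitz function on $U$ by continuity to $\mathrm{cl}(U)$, and by $+\infty$ elsewhere. Theorem 5.1 then gives the following.

**Corollary 5.2.** *Let $U$ be nonempty, open, convex and bounded, let $f:U\to R$ be Lipschitz, and let $V$ be admissible and essentially norming. Then $f$ is lower–$C^2$ on $U$ if and only if, for some $\sigma>0$, each function $f+\sigma\|\cdot-c\|_v^2$ with $c\in H$ and $v\in V$ has at most one minimizer on $\mathrm{cl}(U)$.*
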